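\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\hspace*{1.5em}}

\begin{document}

\title{The Learning Speed of Universal Experts Algorithms\\
in Reactive Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Poland and Hutter constructed a universal learner for reactive
environments and asked for a regret lower bound that is tight in both
the prior weight $w$ of the reference expert and the time $T$. We give
such a bound for finitely controllable tasks, where the reference
expert recovers from any history within $m$ steps. With $A$ actions,
the optimal regret bounds are, up to absolute constants,
\[
\rho+T\min\Big\{1,\ \sqrt{\frac{m}{w\rho}},\
\frac{m\ln A}{\ln(2+\rho/\ln\frac1w)}\Big\},
\]
where the learner is free to choose $\rho$. For the universal expert
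class, regret $O((1/w)^c+T^\beta)$ with $\beta<1$ is possible if and
only if $\beta>\frac23$ and $c\ge\beta/(3\beta-2)$. With finitely many
actions, the regret per step falls to order $1/\ln T$ after a time
polynomial in the length of the reference program. In the worst case
it then stays at this order for an exponentially long time, even with
two actions.

\medskip\noindent
{\bf Keywords.} Expert advice, reactive environments, policy regret,
universal learning, lower bounds.
\end{abstract}

\section{Introduction}

In a reactive environment, an expert has to be followed for a while
before its quality shows \cite{FM04}. Poland and Hutter \cite{PH05}
therefore run a bandit algorithm over countably many experts and hand
over control for longer and longer periods. With all programs as
experts, this gives a universal learner. It is asymptotically optimal
in what they call finitely controllable tasks, where a good expert
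needs only a fixed number $m$ of steps to repair what the learner did
before. Against an expert of prior weight $w$, their Corollary~9 yields
regret $O(w^{-22}+T^{9/10}\ln\frac1w+mT^{16/17})$ in such tasks, the
last term paying for one repair per period. They note that the
exponents can be traded against each other. After a comparison with
label efficient prediction, they ask for a lower bound that is tight in
$\frac1w$ and $T$ together.

Later work answers related questions. Lattimore \cite{Lat15} determined
the achievable non-uniform regret bounds for stochastic bandits, which
do not react. Marinov and Zimmert \cite{MZ21} did so, up to logarithms,
for nested policy classes in contextual bandits. For $N$ equally
treated actions and an adversary of bounded memory, the regret is
$N^{1/3}T^{2/3}$ up to logarithms \cite{ADT12,DDKP14}. That lower bound
comes from switching costs, for which Gan \cite{Gan26} recently found
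the exact order $N^{1/3}T^{2/3}/\log^{2/3}(2+T/N)$, for $N\le T$. These
results leave open how a prior enters in a reactive problem. They also
leave open whether it helps that a vast class of experts shares a few
actions. In passive problems this reduces the dependence on $\frac1w$
to a logarithm \cite{ACFS02}.

We settle both points for finitely controllable tasks. The formula in
the abstract is attained by one master algorithm, and for $m\ge2$ it is
optimal in $w$, $T$, $m$ and $A$ simultaneously, with no logarithmic
gap. At the rate $T^{9/10}$, for instance, the best exponent of
$\frac1w$ is $\frac97$ instead of $22$. Already for two experts our
lower bound is of order $T^{2/3}$, which by Gan's theorem cannot be
obtained from switching costs.

Section~\ref{sec:alg} fixes the setup and describes the master, and
Section~\ref{sec:upper} bounds its regret. Section~\ref{sec:lower}
constructs the environments for the lower bound. We apply both bounds
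to universal learning in Section~\ref{sec:univ} and conclude in
Section~\ref{sec:disc}.

\section{The master algorithm}\label{sec:alg}

\noindent\textbf{Setup.}
The actions are the integers $0\le a<A$, where $2\le A\le\infty$. At
time $t$ the learner picks an action, possibly at random. The
environment returns an observation and a loss $\ell_t\in[0,1]$, both
arbitrary functions of the actions so far. (Random environments are
mixtures of these.) An \emph{expert} maps histories to actions. The
learner knows a countable class of experts, sees all their advice, and
may play any action. Expert $i$ has weight $w^i\in(0,\frac12]$ and
complexity $k^i=\ln\frac1{w^i}$, where $\sum_iw^i\le1$.

Let $\ell_t^i$ be the loss at time $t$ if expert $i$ is followed from
the start. We say that $i$ \emph{controls} the environment in $m$ steps
if, along every action sequence, $\ell_t\le\ell^i_t$ holds whenever the
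actions at times $t-m,\dots,t$ agree with the advice of $i$. For
example, ``always cooperate'' controls tit-for-tat in one step.
Following such an expert during an interval $I$, after any history,
gives
\begin{equation}\label{eq:block}
\sum_{t\in I}\ell_t\le m+\sum_{t\in I}\ell^i_t .
\end{equation}
Given $T$, $m$ and a learner, the \emph{regret} $R^i$ is the supremum
of $\E\ell_{1:T}-\ell^i_{1:T}$ over all environments that $i$ controls
in $m$ steps. This is a policy regret in the sense of \cite{ADT12}.
Nothing is assumed about the other experts. For $\rho>0$, put
\[
H_\rho(w)=T\min\Big\{1,\ \sqrt{\frac{m}{w\rho}},\
\frac{m\ln A}{\ln(2+\rho/\ln\frac1w)}\Big\}.
\]
The master aims at regret $O(\rho+H_\rho(w^i))$. Until
Section~\ref{sec:univ}, the symbols $O$, $\Omega$, $\Theta$ hide only
absolute constants. The aim is trivial for $\rho>T$. Otherwise we
append zero losses until the horizon is a power of two in $[2T,4T)$. So
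for the upper bound we may assume that $T$ is a power of two and
$\rho\le T/2$.

\medskip\noindent\textbf{Nested periods.}
The master chooses among finitely many subroutines, called \emph{arms}.
Arm $j$ has a period $L_j\le T/2$, which is a power of two, and a
budget $b_j\ge L_j$. When called, it plays for $L_j$ steps and reports
a number $y\in[0,L_j]$. Its \emph{handicap} is $h_j=L_j/b_j\le1$, and
$B=\sum_jb_j$ is the total budget.

The arms are the leaves of a tree. For $1\le r\le\log_2T$, the set
$g_r=\{j:L_j<2^r\}$, if nonempty, is an inner node of period $2^r$,
called a \emph{group}. Groups with different $r$ are different nodes,
even if they are equal as sets. The children of $g_r$ are the arms of
period $2^{r-1}$ and, if it exists, $g_{r-1}$. The root has period $T$.
We write $v\succeq u$ if $v$ is $u$ or an ancestor of $u$. For a
distribution $p$ on the arms, $p_u$ is the mass of the arms in $u$.
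With $\alpha_u=\sqrt{L_uT}$, define
\begin{align*}
\psi(p)&=\sum_{\text{arms }j}\big(\sqrt{b_j}-\sqrt{h_jTp_j}\big)^2
+\sum_{\text{groups }g}\alpha_g\big(1-\sqrt{p_g}\big)^2,\\
F(x)&=\min_p\big\{\langle p,x\rangle+\psi(p)\big\}.
\end{align*}
Up to an affine function, $\psi$ equals $-2\sum_u\alpha_u\sqrt{p_u}$,
summed over all nodes. Hence the minimizer $p(x)$ is unique and has
positive entries. The master is shown in Fig.~\ref{fig:master}. It
combines the square root potential of \cite{AB09}, a handicap as in
\cite{Lat15}, and the idea from \cite{KLM17} of resampling the levels
of a tree at different rates. The group terms of $\psi$ keep the mass
of a group nearly constant while the master is committed to it.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.88\textwidth}
set $x=0$ and run $\mathit{Call}(\text{root},1)$\\[0.5ex]
$\mathit{Call}(u,P)$:\\
\ii If $u$ is an arm Then\\
\ii\ii let $u$ play for $L_u$ steps and receive its report $y$\\
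\ii\ii increase $x_u$ by $(y+h_uL_u)/P$\\
\ii Else repeat twice\\
\ii\ii draw a child $v$ of $u$ with probability
$\pi_v=p_v(x)/p_u(x)$\\
\ii\ii run $\mathit{Call}(v,P\pi_v)$
\end{minipage}}
\caption{The master. The vector $x$ is global. We refer to $P$ as the
\emph{weight} of a call.}
\label{fig:master}
\end{figure}

\medskip\noindent\textbf{Solo arms.}
Each expert $i$ with $\rho w^i\ge m$ has its own arm, with budget
$\rho w^i$. Its period is the largest power of two not exceeding
$\sqrt{m\rho w^i}$. This arm follows $i$ and reports the loss incurred.

\medskip\noindent\textbf{Pool arms.}
If $A<\infty$, then for each power of two $L\le\sqrt\rho$ there is an
arm with period $L$ and budget $b=\rho/L$. It runs Exp4 \cite{ACFS02}
on action strings of length $L$, so that one trajectory serves many
experts, as in \cite{KMN99}. It keeps estimates $\hat\ell^i$, initially
zero, and the potential
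\[
\Phi=-\tfrac1\eta\ln\sum\nolimits_iw^ie^{-\eta\hat\ell^i},
\qquad\text{where }\eta=b/(LA^LT).
\]
In a call of weight $P$, it draws an expert from the distribution
$\pi^i\propto w^ie^{-\eta\hat\ell^i}$ and follows it, with total loss
$z$. Let $J$ be the set of experts who agreed with all $L$ actions. The
arm adds $z/(P\pi(J))$ to $\hat\ell^i$ for each $i\in J$. It reports
$P$ times the resulting increase of $\Phi$. This report understates
$z$, which compensates for the importance weights, much like the biases
used for combining bandit algorithms \cite{ALNS17,FGMZ20}.

The budgets add up to $B\le3\rho$. If there is no arm at all, the
master plays arbitrarily.

\section{Analysis of the master}\label{sec:upper}

Let $y_{\rm all}$ be the sum of all reports, and let $\hat y^j$ be the
sum of $y/P$ over the calls of arm $j$. We will establish the chain
\[
\E\ell_{1:T}\ \lesssim\ \E y_{\rm all}\ \lesssim\ \E\hat y^j\
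\lesssim\ \ell^i_{1:T},
\]
where each step costs an additive term and $j$ is an arm suited to
expert $i$. The main work is the middle step, for which we need two
preparations. An interval is \emph{aligned} for node $v$ if it has the
form $(sL_v,(s+1)L_v]$ with integer $s$.

\begin{lemma}\label{lem:weights}
Condition on the start of a call of $u$ with weight $P$. Let
$v\preceq u$, and let $I$ be an aligned interval for $v$ within this
call. Let $X=1/P'$ if $v$ is called on $I$ with weight $P'$, and $X=0$
if it is not called on $I$. Then $\E X=1/P$.
\end{lemma}

\begin{proof}
Each draw on the way from $u$ to $v$ contributes to $PX$ the indicator
of the required child divided by its probability. This factor has
conditional mean one. \qed
\end{proof}

Applied at the root, the lemma gives
\begin{equation}\label{eq:time}
\E\sum_{\text{calls of }v}L_v/P=T\qquad\text{for every node }v.
\end{equation}

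\begin{lemma}\label{lem:response}
Let $\xi\ge0$ be supported on the arms in $u$, and let $p=p(x)$ and
$p'=p(x+\xi)$.

(i) We have $p'_j\ge p_j$ for every arm $j$ outside $u$.

(ii) If $\xi$ is random and $\E\xi_j\le s$ for all $j$, then
$p_u-\E p'_u\le2s\,p_u^{3/2}/\alpha_u$.
\end{lemma}

\begin{proof}
Put $\delta_v=\alpha_v/\sqrt{p'_v}-\alpha_v/\sqrt{p_v}$. Subtracting
the optimality conditions for $p$ and $p'$, we find a number $\lambda$
such that $S_v=\lambda+\sum_{v'\succeq v}\delta_{v'}$ satisfies
$S_j=\xi_j$ at every arm $j$. At the root, $\delta=0$ and $S=\lambda$.

We claim that $S_v\ge0$ everywhere, by induction from the root. If
$p'_v\ge p_v$, as holds at the root, then $p'\ge p$ along some path
from $v$ down to an arm $j$. Thus $S_v\ge S_j\ge0$. Otherwise
$\delta_v>0$, and $S_v$ exceeds the value at the parent. This proves
the claim. For an arm with $\xi_j=0$ it gives
$\delta_j=-S_{\text{parent}(j)}\le0$, which is $(i)$.

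For $(ii)$, let $q=\E p'$. By $(i)$, $q_v\le p_v$ for all $v\succeq u$.
We can continue this path from $u$ down to an arm $j$ while keeping
$q_v\le p_v$. On the whole path, Jensen's inequality gives
$0\le\alpha_v/\sqrt{q_v}-\alpha_v/\sqrt{p_v}\le\E\delta_v$. The right
hand sides sum to $\E(\xi_j-\lambda)\le s$. Hence
$q_u\ge p_u(1+s\sqrt{p_u}/\alpha_u)^{-2}
\ge p_u-2sp_u^{3/2}/\alpha_u$. \qed
\end{proof}

\begin{lemma}\label{lem:master}
$\big[\E y_{\rm all}\lesssim\E\hat y^j\big]$
Every arm $j$ satisfies
$\E y_{\rm all}\le\E\hat y^j+3h_jT+790B$.
\end{lemma}

\begin{proof}
For a call $\omega$ of a node $u$, write $L_\omega$ for its length and
$P_\omega$ for its weight. Let $p_\omega$ be the value of $p_u(x)$ at
its start, and $\Delta_\omega$ the decrease of $p_u(x)$ during the
call. By Lemma~\ref{lem:response}$(i)$, $p_u(x)$ never increases during
the call. If $\omega'$ is a direct subcall of $\omega$, then
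$p_{\omega'}/P_{\omega'}$ equals the current value of
$p_u(x)/P_\omega$. Therefore
\[
(p_\omega-\Delta_\omega)/P_\omega\ \le\ p_{\omega'}/P_{\omega'}\ \le\
p_\omega/P_\omega .
\]
The ratio is one at the root. So every call $\omega$ satisfies
\begin{equation}\label{eq:ratio}
p_\omega\le P_\omega\qquad\text{and}\qquad
\frac{p_\omega-\Delta_\omega}{P_\omega}\ge
1-\sum_{\omega'\succeq\omega}\frac{\Delta_{\omega'}}{P_{\omega'}},
\end{equation}
where the sum is over $\omega$ and the calls enclosing it.

By the definition of $F$, we have
$F(x+\xi)-F(x)\ge\langle p(x+\xi),\xi\rangle$. Thus a call $\omega$ of
an arm $u$ raises $F$ by at least
$(y+h_uL_u)(p_\omega-\Delta_\omega)/P_\omega$. Let $W$ be the sum of
$h_uL_u$ over all arm calls. Using (\ref{eq:ratio}),
$y+h_uL_u\le2L_u$ and $F(0)\ge0$, we obtain for the final vector $x$
\begin{equation}\label{eq:path}
y_{\rm all}+W\le F(x)+2\sum_{\text{all calls }\omega}
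L_\omega\Delta_\omega/P_\omega .
\end{equation}

By Lemma~\ref{lem:weights}, each coordinate of $x$ grows during
$\omega$ by at most $2L_\omega/P_\omega$ in conditional expectation.
Lemma~\ref{lem:response}$(ii)$ and $p_\omega\le P_\omega$ yield
\begin{equation}\label{eq:drop}
\E[\Delta_\omega\mid\text{start of }\omega]
\le4\sqrt{L_\omega P_\omega/T}.
\end{equation}
Put $U=\E\sum_{\text{arm calls}}L_\omega\sqrt{L_\omega/(TP_\omega)}$.
By (\ref{eq:drop}), the arm calls contribute at most $4U$ to the
expectation of the sum in (\ref{eq:path}). For group calls, we split
$\Delta/P=\Delta\,(1/P-1)+\Delta$.

For the first part, fix a group $g$. By (\ref{eq:time}),
$\E\sum_{\text{calls of }g}L_g(1/P-1)$ is the expected time spent on
arms outside $g$. By (\ref{eq:drop}), $g$ contributes at most
$4\sqrt{L_g/T}$ times this amount. An arm $u$ lies outside $g$ exactly
if $L_g\le L_u$, so
\begin{equation}\label{eq:geom}
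\sum_{g\not\ni u}\sqrt{L_g}\le4\sqrt{L_u}\qquad\text{and}\qquad
\sum_{g\not\ni u}L_g\le2L_u .
\end{equation}
Hence the first parts total at most $16U$.

For the second part, the mass lost by $g$ is gained by arms outside
$g$. The mass of an arm $u$ decreases only in its own calls. All its
increases therefore sum to at most
$1+\sum_{\text{calls of }u}\Delta_\omega$. By (\ref{eq:geom}) and
(\ref{eq:drop}), the second parts total at most
\[
\sum_{\text{arms }u}2L_u\Big(1+\E\sum_{\text{calls of }u}
\Delta_\omega\Big)\le2B+8U .
\]

So (\ref{eq:path}) gives $\E y_{\rm all}+\E W\le\E F(x)+56U+4B$. For an
arm $u$ we have $56\sqrt{L_u/(TP)}\le h_u+784\,b_u/(TP)$, because
$L_u=h_ub_u$. With (\ref{eq:time}), this implies $56U\le\E W+784B$. The
handicaps cancel, leaving $\E y_{\rm all}\le\E F(x)+788B$.

Finally, we insert the point mass on $j$ into the definition of $F$. By
(\ref{eq:geom}) and $2\alpha_j\le b_j+h_jT$,
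\[
F(x)\le x_j+B+h_jT-2\alpha_j+4\alpha_j\le x_j+2B+2h_jT .
\]
Since $\E x_j=\E\hat y^j+h_jT$ by (\ref{eq:time}), the lemma follows.
\qed
\end{proof}

\begin{lemma}\label{lem:arms}
$\big[\E\ell_{1:T}\lesssim\E y_{\rm all}$ and
$\E\hat y^j\lesssim\ell^i_{1:T}\big]$
All reports of an arm $j$ lie in $[0,L_j]$, and
$\E\ell_{1:T}\le\E y_{\rm all}+B/2$. If expert $i$ controls the
environment in $m$ steps, then
\[
\E\hat y^j\le\ell^i_{1:T}+\frac{mT}{L_j}+
\begin{cases}0&\text{for the solo arm $j$ of $i$,}\\
k^iL_jA^{L_j}T/b_j&\text{for any pool arm $j$.}\end{cases}
\]
\end{lemma}

\begin{proof}
Solo arms report their true loss, and their bound follows from
(\ref{eq:block}) and Lemma~\ref{lem:weights}. In a call of a pool arm,
put $\hat z=z/(P\pi(J))$. The report is
\[
y=-\tfrac P\eta\ln\big(1-\pi(J)(1-e^{-\eta\hat z})\big)\ge0 .
\]
Jensen's inequality gives $y\le z$. From $-\ln(1-s)\ge s$ and
$1-e^{-s}\ge s-s^2/2$ we get $z-y\le\eta L^2/(2P\pi(J))$. Given the
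history at the start of the call, the experts fall into at most $A^L$
classes according to the string they would play, and $J$ is the class
of the drawn expert. Hence $1/\pi(J)$ has conditional mean at most
$A^L$. By (\ref{eq:time}), the differences $z-y$ of this arm sum to at
most $\eta LA^LT/2=b/2$ in expectation.

The sum $\hat y^j$ telescopes to the total increase of $\Phi$. Since
$\Phi$ starts nonnegative, $\hat y^j\le\hat\ell^i+k^i/\eta$. The
conditional mean increment of $\hat\ell^i$ in a call is $1/P$ times the
loss of following $i$ during that call. So
$\E\hat\ell^i\le\ell^i_{1:T}+mT/L$, again by (\ref{eq:block}) and
Lemma~\ref{lem:weights}. \qed
\end{proof}

\begin{theorem}\label{th:upper}
{\upshape[Upper bound]}
For all $T,m\ge1$ and $\rho>0$, every expert class and every prior, the
master satisfies $R^i=O(\rho+H_\rho(w^i))$ for all $i$.
\end{theorem}

\begin{proof}
Write $w=w^i$ and $k=k^i$. We treat the three terms of the minimum in
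turn. The first is trivial, as $R^i\le T$. This also covers the second
if $\rho w<m$. Otherwise $i$ has a solo arm, and
Lemmas~\ref{lem:master} and~\ref{lem:arms} give
\[
R^i\le O(\rho)+T\Big(\frac{3L}{\rho w}+\frac mL\Big)
\le O(\rho)+5T\sqrt{\frac m{\rho w}} .
\]
If $\rho/k<A^4$, the third term of the minimum is at least $\frac15$,
and $R^i\le T$ suffices. Otherwise let $L$ be the largest power of two
with $A^{4L}\le\rho/k$. Then $L^3\le kL^3A^L\le\rho$, so the pool arm
of period $L$ exists. It gives
\[
R^i\le O(\rho)+T\Big(\frac{3L^2}\rho+\frac mL+\frac{kL^2A^L}\rho\Big)
\le O(\rho)+\frac{5mT}L .
\]
Maximality of $L$ and $\rho/k\ge16$ imply
$L\ge\ln(2+\rho/k)/(16\ln A)$. \qed
\end{proof}

\section{Reactive environments that force slow learning}
\label{sec:lower}

From now on $m\ge2$. Our environments make the learner spell out the
name of the expert it wants to try, as in the combination locks of
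episodic reinforcement learning \cite{KAL16}. Two difficulties arise
here that episodic locks do not have. Names are much longer than $m$,
yet the good expert must recover within $m$ steps. Moreover, its
recovery must not reveal which expert is good.

\medskip\noindent\textbf{Phases and resets.}
Fix an integer $d\ge1$ and an even integer $L$ with
\begin{equation}\label{eq:L}
\max\{10m,\,4d+2\}\le L\le T/200 .
\end{equation}
Put $\eps=m/(64L)$ and $M=\lfloor T/L\rfloor-1$, so that $M\ge199$ and
$M\ge T/(2L)$. Time is cut into phases of length $L$. The first $M$
phases are \emph{counted}, and at most two further phases meet $[1,T]$.

Some phases are \emph{open}. In an open phase, the steps
$2,4,\dots,2d$ are \emph{digit steps}. Their actions spell a number in
base $A$, lowest digit first. (For $A=\infty$ we use $d=1$.) All other
steps are \emph{control steps}. The observations announce open phases
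and digit steps.

The first nonzero action at a control step of a phase is a
\emph{reset}. This step and the next $m-2$ are \emph{penalty steps},
with loss $1$. Later actions in the same phase are ignored. The first
phase is open, and so is every phase that follows a phase with a reset.

Each of our experts \emph{aims at} a number, fixed at the start of each
open phase. At digit steps it plays the digits of this number. At a
control step it plays $1$ if some digit played since the latest open
phase began was wrong, and $0$ otherwise.

\begin{lemma}\label{lem:reset}
(i) Suppose such an expert is followed at times $t-m,\dots,t$. Then $t$
is not a penalty step. Moreover, either the phase of $t$ has been
reset, or all digits since the latest open phase began are right.

(ii) Suppose $\ell^i_t\le\frac12$ for all $t$, and $K$ counted phases
are reset. Then the penalty steps contribute at least $8K\eps L$ to
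$\ell_{1:T}-\ell^i_{1:T}$.
\end{lemma}

\begin{proof}
$(i)$ Call the situation before a step faulty if the phase of that step
has not been reset and one of the digits in question is wrong. From any
other situation, following the expert causes neither a fault nor a
reset. From a faulty one, the expert resets in its first or second
step, since each digit step is followed by a control step of the same
phase. So no reset occurs in $(t-m+1,t]$, and all penalties have ended
by time $t-1$.

$(ii)$ The $K$ penalties end by time $T$, and no step belongs to more
than two of them. So there are at least $K(m-1)/2\ge Km/4$ penalty
steps. Each contributes at least $\frac12$, and $m/8=8\eps L$. \qed
\end{proof}

\noindent\textbf{Hiding a small advantage.}
Let $e_i$, for $i\ge0$, be the expert that always aims at $i$. It does
not depend on $T$, $m$, $L$ or $d$. As in \cite{DDKP14}, we hide the
differences between experts behind noise common to all of them. Here
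the noise has only one time scale. After a reset, the environment
merely repeats the level already seen, lowered by a fixed amount, so a
reset yields no second measurement. The final comparison with a
favoured expert follows \cite{Lat15}.

\begin{lemma}\label{lem:first}
Assume (\ref{eq:L}) and $1\le n<A^d$. For the experts $e_0,\dots,e_n$,
every learner satisfies
\[
R^0\ge\frac{nL^2}{640m}\qquad\text{or}\qquad
\max_{0\le i\le n}R^i\ge2^{-12}\frac{mT}L .
\]
\end{lemma}

\begin{proof}
If an open phase spells $j$ and is not reset, then the following phases
are \emph{locked on $j$} (and not open), up to and including the first
one that is reset. Draw $Y_1,Y_2,\dots$ independently with density
$\varphi(y)=8\sin^2(4\pi y)$ on $[\frac14,\frac12]$. Phase $\tau$ has
the level
\[
Z_\tau=\begin{cases}Y_\tau-\eps&\text{if it is open,}\\
Y_\tau+\theta_j&\text{if it is locked on }j.\end{cases}
\]
Outside penalty steps, the loss is $Z_\tau$ until the phase is reset
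and $Z_\tau-2\eps$ afterwards. In environment $\mu_0$ we take
$\theta_0=0$ and $\theta_j=\eps$ for $j\ne0$. For $1\le i\le n$,
environment $\mu_i$ differs from $\mu_0$ only in $\theta_i=-\eps$.

\emph{Control.} In $\mu_i$, the loss $\ell^i_t$ equals $Y_1-\eps$ in
the first phase and $Y_\tau+\theta_i\in[Y_\tau-\eps,Y_\tau]$ later.
Outside penalty steps, the loss in an open phase or after a reset is at
most $Y_\tau-\eps$. In a phase locked on $i$ and not yet reset, it
equals $\ell^i_t$. By Lemma~\ref{lem:reset}$(i)$, $e_i$ controls every
realization of $\mu_i$ in $m$ steps.

\emph{Regret.} Let $Q_i$ be the number of counted phases locked on $i$.
Call a counted phase calm if it is locked and is not reset. A calm
phase has no penalty steps, and at most $2K+1$ counted phases are not
calm. In $\mu_i$, a calm phase contributes $0$ to the regret if it is
locked on $i$, and at least $\eps L$ otherwise. The non-penalty steps
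of any other phase contribute at least $-3\eps L$. With
Lemma~\ref{lem:reset}$(ii)$,
\begin{align}
\ell_{1:T}-\ell^i_{1:T}
&\ge\eps L\big[8K-3(2K+3)+(M-Q_i-2K-1)\big]\notag\\
&=\eps L\,(M-Q_i-10).\label{eq:count}
\end{align}

\emph{Information.} All that the learner sees in phase $\tau$ is a
function of its actions and $Z_\tau$, the same function in each
$\mu_i$. The type of a phase is determined before it starts. We may
therefore generate the levels from one independent i.i.d.\ sequence per
type. The environments $\mu_0$ and $\mu_i$ differ only in the sequence
for phases locked on $i$, which is shifted by $2\eps$. The event
$\{Q_i\le q\}$ depends on this sequence only through its first $q$
entries.

The derivative of $\sqrt\varphi$ has $L^2$ norm $4\pi$. So the square
roots of the two shifted densities have $L^2$ distance (Hellinger
distance) at most $8\pi\eps$. The square of this distance is
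subadditive over products, and the distance bounds total variation. For
$q=\lfloor\min\{M/2,(32\pi\eps)^{-2}\}\rfloor$ we get
\[
|\Prob_0(Q_i\le q)-\Prob_i(Q_i\le q)|\le8\pi\eps\sqrt q\le\tfrac14 .
\]

If $\Prob_0(Q_i\le q)\ge\frac12$ for some $1\le i\le n$, then
$\E_i(M-Q_i)\ge M/8$, and (\ref{eq:count}) gives $R^i\ge\eps LM/16$.
Otherwise, since $(32\pi\eps)^{-2}\ge0.4(L/m)^2$,
\[
\E_0(M-Q_0)\ge\sum_{i=1}^n\E_0Q_i\ge\frac{n(q+1)}2
\ge\min\Big\{\frac M4,\frac{nL^2}{5m^2}\Big\}\ge20 .
\]
Then (\ref{eq:count}) gives $R^0\ge\eps L\min\{M/8,nL^2/(10m^2)\}$. It
remains to insert $\eps L=m/64$ and $M\ge T/(2L)$. \qed
\end{proof}

By (\ref{eq:count}), no action sequence beats $e_i$ in $\mu_i$ by as
much as $m$. The reference expert is thus essentially optimal, as in
the tasks considered in \cite{PH05}.

\medskip\noindent\textbf{Hiding a predictor.}
Lemma~\ref{lem:first} will suffice unless the complexity exceeds
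$\sqrt\rho$. In that range we use short names that change in every
phase. The learner then needs of order $\ln N$ nats of evidence just to
notice that one of $N$ experts predicts them. Marinov and Zimmert
\cite{MZ21} exploit the same effect in contextual bandits.

\begin{lemma}\label{lem:second}
Assume (\ref{eq:L}), let $N$ exceed a suitable absolute constant, and
let $4\le n\le(\ln N)^3$ and $n<A^d$. There are experts $0,\dots,N$ for
which every learner satisfies
\[
R^0\ge2^{-16}m\sqrt n\,\ln N\qquad\text{or}\qquad
\max_{0\le i\le N}R^i\ge2^{-12}\frac{mT}L .
\]
\end{lemma}

\begin{proof}
All phases are open. We maintain a set $V$, initially $\{1,\dots,N\}$,
which is a function of the history. At the start of a phase, the $r$th
element of $V$ receives the code $1+(r\bmod n)$. Expert $0$ has code
$0$, and all remaining experts have code $1$. Each expert aims at its
code.

Every phase has a \emph{secret} in $\{1,\dots,n\}$. In environment
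$\nu_0$ the secrets are independent and uniform. In $\nu_i$, for
$i\ge1$, the secret is the code of expert $i$. The number spelled by
the learner is its \emph{guess}. A phase is a \emph{query} if its first
half has no reset and the guess lies in $\{1,\dots,n\}$. In the middle
of a query, the observation tells whether the guess equals the secret.
We then remove from $V$ the experts whose code, taken as the secret,
would have produced the other answer.

Outside penalty steps, the loss is $\frac12$ in the first half of a
phase. In the second half it is $\frac12-\eps$ if the phase has been
reset or the guess equals the secret. Failing that, it is $\frac12$ for
the guess $0$ and $\frac12+\eps$ for any other guess. By
Lemma~\ref{lem:reset}$(i)$, expert $i$ controls $\nu_i$ in $m$ steps,
also for $i=0$.

\emph{Regret.} Let $Q$ be the number of counted queries. By
Lemma~\ref{lem:reset}$(ii)$, we may credit each counted phase that is
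reset with regret at least $\eps L/2$. A phase without a reset has no
penalty steps in its second half. In $\nu_i$ with $i\ge1$, no step has
negative regret, and each counted phase other than a query costs at
least $\eps L/2$. In $\nu_0$, a wrong query costs at least $\eps L/2$,
a right query or an uncounted phase at least $-\eps L/2$, and any other
phase at least $0$. A query in $\nu_0$ is right with probability
$1/n\le\frac14$. Hence
\begin{equation}\label{eq:count2}
R^i\ge\tfrac{\eps L}2\,\E_i(M-Q)\quad(i\ge1),\qquad
R^0\ge\tfrac{\eps L}2\big(\tfrac12\E_0Q-2\big).
\end{equation}

\emph{Information.} Let $\bar\Prob$ refer to the uniform mixture of
$\nu_1,\dots,\nu_N$, and put
$q=\lfloor\min\{M/2,\sqrt n\ln N/64\}\rfloor$. For large $N$ we have
$n\le\sqrt N$ and $16\le q\le\sqrt N/8$. Only the answers to queries
carry information. Under $\bar\Prob$ the posterior is uniform on $V$,
so a query is right with probability within $1/|V|$ of $1/n$.

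As long as $|V|\ge\sqrt N$, a right query keeps at least a fraction
$1/(2n)$ of $V$, and a wrong one at least $1-2/n$. In $\nu_0$, a query
thus lowers $\ln|V|$ by at most $(\ln(2n)+4)/n\le4/\sqrt n$ in
expectation. By Markov's inequality for the stopped process, $|V|$
falls below $\sqrt N$ within $q$ queries with probability at most
$\frac18$. Until then, we can couple the answers under $\Prob_0$ and
$\bar\Prob$ with failure probability at most $1/\sqrt N$ each. The
event $\{Q\le q\}$ is determined by the first $q$ answers and the
learner's randomness. Therefore
$|\Prob_0(Q\le q)-\bar\Prob(Q\le q)|\le\frac14$.

If $\Prob_0(Q\le q)\ge\frac12$, then (\ref{eq:count2}) gives
$R^i\ge\eps LM/16$ for some $i\ge1$. Otherwise $\E_0Q\ge(q+1)/2$, and
(\ref{eq:count2}) gives $R^0\ge\eps L(q+1)/16$. The definitions of $q$
and $\eps$ now yield the assertion. \qed
\end{proof}

\begin{theorem}\label{th:lower}
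{\upshape[Lower bound]}
There is an absolute constant $C_0$ such that the following holds for
$m\ge2$, $T\ge C_0m$ and $0<\rho\le T$.

(i) For the experts $e_0,\dots,e_N$ with any $N\ge1$, every learner
with $R^0\le\rho$ has
\[
\max_{0\le i\le N}R^i=\Omega\Big(T\min\Big\{1,\sqrt{\frac{mN}\rho},
\frac{m\ln A}{\ln(2+\rho)}\Big\}\Big).
\]

(ii) For $0<w\le\frac12$ and $N=\lfloor\frac1{2w}\rfloor$, there are
experts $0,\dots,N$ such that every learner with $R^0\le\rho$ has
$\max_{0\le i\le N}R^i=\Omega(H_\rho(w))$.
\end{theorem}

\begin{proof}
In both parts we choose a number $n$ and let $d\ge1$ be minimal with
$A^d>n$. Our choices of $L$ are $O(m+\sqrt{mT}+\ln T)$, so
$L\le T/200$ if $C_0$ is large enough.

$(i)$ Take $n=\min\{N,\lceil\rho\rceil\}$. Let $L$ be the least even
integer above $\max\{10m,4d+2,\sqrt{640m\rho/n}\}$. This excludes the
first alternative of Lemma~\ref{lem:first}. The second gives the claim,
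because $L=O(m+\sqrt{m\rho/N}+\ln(2+\rho)/\ln A)$.

$(ii)$ Let $k=\ln\frac1w$, and let $k_0$ be a large absolute constant.
If $k\le\max\{k_0,\sqrt\rho\}$, then $\ln(2+\rho)=O(\ln(2+\rho/k))$.
Since $N\ge\frac1{4w}$, the claim follows from $(i)$.

Otherwise $\ln N\ge k/2$ and $\rho/k\le k$. Hence
$n=\lceil2^{36}(1+\rho/k)^2\rceil$ is at most $(\ln N)^3$. This $n$
excludes the first alternative of Lemma~\ref{lem:second}. With
$L=\max\{10m,4d+2\}=O(m+\ln(2+\rho/k)/\ln A)$, the second alternative
gives the claim. \qed
\end{proof}

Call a nonincreasing function $f:(0,\frac12]\to(0,T]$
\emph{attainable} if, for every expert class and prior, some learner
satisfies $R^i\le f(w^i)$ for all $i$.

\begin{corollary}\label{cor:tight}
Let $m\ge2$ and $T\ge C_0m$.

(i) For each $\rho>0$, some function $f=O(\rho+H_\rho)$ is attainable.
Conversely, every attainable $f$ satisfies
$f(w)=\Omega(\rho+H_\rho(w))$ for all $w$, where $\rho=f(\frac12)$.

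(ii) For the hardest class of $N\ge2$ experts, the best achievable
value of $\max_iR^i$ is $\Theta(G)$, where
\[
G=T\min\Big\{1,\ \Big(\frac{mN}T\Big)^{1/3},\
\frac{m\ln A}{\ln(2+T/\ln N)}\Big\}.
\]
\end{corollary}

\begin{proof}
$(i)$ The first claim is Theorem~\ref{th:upper}. For the converse, use
Theorem~\ref{th:lower}$(ii)$ with weight $\frac12$ on expert $0$ and
weight $w$ on the others. Monotonicity gives $f(w)\ge\rho$, and so
$f(w)\ge\max_iR^i$ as well.

$(ii)$ For the upper bound, use the uniform prior with the better of
$\rho=(mN)^{1/3}T^{2/3}$ and $\rho=T/\ln(2+T/\ln N)$. For the latter,
note that $\ln(2+s/\ln(2+s))=\Omega(\ln(2+s))$. For the lower bound,
apply Theorem~\ref{th:lower}$(ii)$ with $w=\frac1{2(N-1)}\le\frac1N$
and $\rho=G$, for which $H_\rho(w)\ge G$. \qed
\end{proof}

\section{Universal learning}\label{sec:univ}

As in \cite{PH05}, let the experts be the programs of a universal
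prefix machine, a program of length $l$ having weight $2^{-l}$. We fix
$A<\infty$ and $m\ge2$. Constants may now depend on $A$, $m$, the
machine and the exponents below, but not on $i$ or $T$. The learners we
construct need not know $T$, and the lower bounds hold even for
learners that do.

\begin{corollary}\label{cor:univ}
Consider the universal expert class.

(i) Let $0<\beta<1$, $c>0$ and $r\ge0$. A learner with
\[
R^i=O\big((1/w^i)^c+(k^i)^r\,T^\beta\big)\qquad\text{for all $i$ and $T$}
\]
exists if and only if $\beta>\frac23$ and $c\ge\beta/(3\beta-2)$.

(ii) A single learner achieves $R^i=O(T^{2/3}/\sqrt{w^i})$ for all $T$,
and also $R^i=O(T/\ln T)$ for all $T\ge2+(k^i)^4$.

(iii) For every learner and every large $T$, some program of length at
most $(1+o(1))\log_2T$ has $R^i=\Omega(T/\ln T)$.
\end{corollary}

\begin{proof}
Run the master afresh in epochs of lengths $2^s$, $s=0,1,\dots$, with
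$\rho=2^{s\beta}$. Its analysis uses only (\ref{eq:block}). It
therefore applies after any history and, by padding with zero losses,
to an unfinished epoch. Summing over epochs gives
\[
R^i=O\big(T^\beta+T^{1-\beta/2}(1/w^i)^{1/2}\big).
\]
For $\beta>\frac23$ and $c=\beta/(3\beta-2)$, the second term is the
geometric mean of $T^\beta$ and $(1/w^i)^c$ with weights
$1-\frac1{2c}$ and $\frac1{2c}$. This proves sufficiency in $(i)$.

For $(ii)$, take $\beta=\frac23$, which gives the first bound. Epochs
shorter than $\sqrt T$ cost $O(\sqrt T)$ in total. If $T\ge(k^i)^4$,
all other epochs have $\rho/k^i\ge T^{1/12}$, and the third term of
$H_\rho$ gives the second bound.

The experts $e_0,\dots,e_N$ have programs of length at most
$(1+o(1))\log_2N$, since only the index needs to be encoded. So $(iii)$
is Theorem~\ref{th:lower}$(i)$ with $N=\rho=T$.

For necessity in $(i)$, suppose that the bound holds with
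$c(3\beta-2)<\beta$. Choose $\gamma$ with
$\max\{0,3\beta-2\}<\gamma<\min\{\beta,\beta/c\}$, and let
$N=\lceil T^\gamma\rceil$. The regret is then $O(T^\beta)$ against
$e_0$, and at most $T^{\beta+o(1)}$ against each of $e_0,\dots,e_N$.
But by Theorem~\ref{th:lower}$(i)$, one of these regrets is
$\Omega(T^{1+(\gamma-\beta)/2})$. This exponent exceeds $\beta$, a
contradiction. \qed
\end{proof}

\section{Discussion}\label{sec:disc}

\noindent\textbf{How far the earlier bounds can be improved.}
Poland and Hutter pointed out that a bound polynomial in $\frac1w$ says
nothing for an exponentially long time. Corollary~\ref{cor:tight}$(ii)$
shows how much of this is unavoidable. Take two actions, a fixed $m$,
and $e^k$ experts. The optimal regret per step is of order $1/\ln T$
throughout $k^2\le T\le e^k$, and of order $(e^k/T)^{1/3}$ for
$T\ge k^3e^k$. Sharing trajectories among experts thus makes learning
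start early, but it leaves the later polynomial rate unchanged.

\medskip\noindent\textbf{Other logarithmic rates.}
Feige, Koren and Tennenholtz \cite{FKT14} found regret between
$T/\log^{3/2}T$ and roughly $T/\log^{1/4}T$ against a few stateful
policies whose state the learner cannot recover. Their hidden bandit
problem also pairs a fixed reference sequence with an adaptive decoy.
In our setting the reference expert can always be rejoined within $m$
steps. The logarithm comes instead from the length of the experts'
names.

\medskip\noindent\textbf{Limitations and open questions.}
Our bounds concern expected regret, the master is tuned to $m$, and the
lower bounds need $m\ge2$. They also use that the loss after a recovery
may be slightly below the expert's own. As in \cite{PH05}, the
universal learner is computable only if the running time of the experts
is bounded. Corollary~\ref{cor:tight} is exact for the worst class and
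prior. For a particular prior, a small gap can remain. By
Theorem~\ref{th:lower}$(i)$, a bound $C_iT^{2/3}$ against $e_i$ with
nondecreasing $C_i$ needs $C_i=\Omega(\sqrt i)$, whereas our master
needs $\sum_iC_i^{-2}<\infty$. We do not know whether $C_i=O(\sqrt i)$
is possible.

\end{document}
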